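\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{exmp}[thm]{Example}
\numberwithin{equation}{section}
\setlist[enumerate]{label={\rm(\arabic*)}}

\newcommand{\ra}{\multimap}
\newcommand{\al}{\alpha}
\newcommand{\be}{\beta}
\newcommand{\ga}{\gamma}
\newcommand{\lam}{\lambda}
\newcommand{\Lam}{\Lambda}
\newcommand{\ep}{\varepsilon}
\newcommand{\sF}{\mathsf{F}}
\newcommand{\sO}{\mathsf{O}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\sH}{\mathsf{H}}
\newcommand{\E}{\mathbb{E}}

\title{Reducts of random fuzzy contexts:\\ Sharp thresholds in formal concept analysis and rough set theory}
\author{Claude}
\date{Autonomous unpublished manuscript}

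\begin{document}
\maketitle

\begin{abstract}
We determine how much of a fuzzy context with independent, uniformly distributed entries survives reduction, when one side has size $d\to\infty$ and the side being reduced has size $n=e^{(c+o(1))d}$. In rough set theory we find the sharp threshold for reduction, and the exponential growth rate of a smallest reduct, for every continuous t-norm. In formal concept analysis we do the same under a regularity condition which holds for all finite ordinal sums of the {\L}ukasiewicz, product and G\"odel t-norms. We also find the thresholds for every finite residuated lattice. Either theory can outperform the other exponentially. For the product t-norm, formal concept analysis keeps on average at most $d(d+1)/2$ of any number of objects, while rough set theory keeps almost all of them when $c<1$. For the G\"odel t-norm, formal concept analysis removes nothing, while rough set theory removes almost all objects when $c>1$.
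\end{abstract}

\section{Introduction}

Let $L=(L,*)$ be a complete residuated lattice. An \emph{$L$-context} $(X,Y,\varphi)$ is a table $\varphi\colon X\times Y\to L$ whose rows are objects and whose columns are properties. It has one concept $L$-lattice in formal concept analysis (FCA) \cite{Belohlavek,GW} and another in rough set theory (RST) \cite{LZ,Yao}. In either theory, a \emph{reduct} is a subtable whose concept $L$-lattice is canonically isomorphic to that of the whole table. Shen--Tao--Zhang \cite{STZ} made this precise for FCA, and Chen--Liu--Shen--Tang \cite{CLST} did so for RST. The main theorem of \cite{CLST} says that negation translates one kind of reduct into the other exactly when $L$ satisfies the law of double negation.

That theorem leaves open how much either kind of reduction removes, and which removes more when the two differ. The experiment in \cite[Example 7.4]{CLST} suggests that the answer depends on both the theory and the t-norm. We answer these questions for contexts with independent, uniformly distributed entries, where the dependence turns out to be drastic:

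\begin{exmp}\label{intro}
Fill an $n\times d$ table with independent uniform numbers from $[0,1]$, let $d\to\infty$, and reduce the side of size $n$. The proportion kept by a smallest reduct falls from $1$ to $0$ at the following values of $n$, where exponents are exact up to a factor $1+o(1)$.
\begin{center}
\begin{tabular}{lccc}
\toprule
t-norm & FCA, either side & RST, objects & RST, properties\\
\midrule
{\L}ukasiewicz & $e^{d}$ & $e^{d}$ & $e^{d}$\\
product & order $d^2$ & $e^{d}$ & $e^{d}$\\
G\"odel & never & $e^{d}$ & $e^{d/e}$\\
\bottomrule
\end{tabular}
\end{center}
\end{exmp}

Say that the \emph{threshold} is $\theta$ if this transition occurs at $n=e^{(\theta+o(1))d}$. Our results fall into three groups.
\begin{itemize}
\item In FCA we treat the \emph{tame} continuous t-norms (Definition \ref{tame}). The threshold is infinite if the idempotents have positive measure. Otherwise it is $\tau$ if there is a product component $[\tau,1]$, and $1$ if there is none (Theorem \ref{FCA}). For the product t-norm, the expected number of lines kept is asymptotic to $n(1-e^{-d^2/(2n)})$ as $d\to\infty$, uniformly in $n$ (Theorem \ref{product}).
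\item In RST we treat \emph{every} continuous t-norm. The threshold for objects is always $1$ (Theorem \ref{RST-O}). The threshold for properties is
\[\sup_{[\al,\be]}\,(\be-\al-\be\log\be),\]
where $[\al,\be]$ runs through the components and the idempotents $\al=\be$ of the t-norm (Theorem \ref{RST-P}). These two theorems and Theorem \ref{FCA} also give the exponential growth rate of a smallest reduct beyond the threshold.
\item We compute all three thresholds for every finite residuated lattice (Theorem \ref{finite}). For finite chains and for tame t-norms, they coincide if, and only if, the law of double negation holds (Theorem \ref{main}). So in these classes the failure of that law is visible in the sizes of reducts alone.
\end{itemize}

The closest probabilistic results concern Pareto maxima of random vectors. Their number was studied by Barndorff-Nielsen--Sobel \cite{BS} in fixed dimension and by Hwang \cite{Hwang} in growing dimension, and Jacobovic--Zuk \cite{JZ} found the threshold for an arbitrary distribution of the coordinates. Theorem \ref{RST-O} shows that object reduction in RST has the same exponents as Pareto maxima; the other two problems in general do not. Exponential thresholds for ordinary convex hulls go back to Dyer--F\"uredi--McDiarmid \cite{DFM}. Our proofs use two known ideas: Cram\'er's change of measure \cite{DZ}, and testing generators one coordinate at a time, as is done for max cones \cite{BSS}. Random crisp contexts have been studied for their number of concepts \cite{Sakurai}, and Tran \cite{Tran} considers the recovery of Pawlak reducts, a different notion, from random samples. We know of no earlier result on the size of reducts of random fuzzy contexts.

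Section \ref{Prelim} sets up the model and proves two counting lemmas. Sections \ref{Sec-FCA} and \ref{Sec-RST} deal with FCA and RST, Section \ref{Sec-vs} compares them, and Section \ref{Sec-Ex} gives examples.

\section{$L$-contexts, random contexts and continuous t-norms}\label{Prelim}

Let $L$ be a complete residuated lattice with $0\neq1$, implication $\ra$ and negation $\neg a=a\ra0$. The \emph{law of double negation} is the identity $\neg\neg a=a$. Operations and inequalities on vectors are meant coordinatewise. For a finite set $S\subseteq L^d$, define
\begin{align*}
\sF(S)&=\Big\{\bigwedge_{s\in S}a_s\ra s\ \Big|\ a_s\in L\Big\},\qquad
\sO(S)=\Big\{\bigvee_{s\in S}a_s*s\ \Big|\ a_s\in L\Big\},\\
\sP(S)&=\Big\{x\in L^d\ \Big|\ \text{for each}\ v\in L\ \text{there are}\ v_s\in L\ \text{with}\ x\ra v=\bigwedge_{s\in S}s\ra v_s\Big\}.
\end{align*}
Each of these sets contains $S$ and grows with $S$. In this notation, the characterization of reducts by reducible subsets reads as follows. It is all that we need to know about reducts.

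\begin{prop}\label{reduct} {\rm(See \cite[Definitions 3.4 and 4.6, Theorems 3.6 and 4.9]{CLST}.)}
Let $(X,Y,\varphi)$ be a finite $L$-context, $X'\subseteq X$ and $Y'\subseteq Y$. Let $R\subseteq L^Y$ consist of the rows indexed by $X'$, and $C\subseteq L^X$ of the columns indexed by $Y'$. The restriction of $\varphi$ to $X'\times Y'$ is
\begin{enumerate}
\item a reduct in FCA if, and only if, all rows lie in $\sF(R)$ and all columns lie in $\sF(C)$;
\item a reduct in RST if, and only if, all rows lie in $\sO(R)$ and all columns lie in $\sP(C)$.
\end{enumerate}
\end{prop}

Thus the two sides are reduced independently, and there are three problems: $\sF$ (either side in FCA), $\sO$ (objects in RST) and $\sP$ (properties in RST). The letter $\sH$ stands for any of them.

Let $x^1,x^2,\dots$ be random vectors in $L^d$, all of whose entries are independent and identically distributed. Unless stated otherwise, the distribution is uniform. We call $x^1,\dots,x^n$ the \emph{sample}, and put
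\[r_\sH=\min\big\{|K|\ \big|\ K\subseteq\{1,\dots,n\},\ x^1,\dots,x^n\in\sH(\{x^k\mid k\in K\})\big\}.\]
By Proposition \ref{reduct}, this is the number of lines that a smallest reduct keeps on the side of size $n$. An index $l$ is \emph{essential} if $x^l\notin\sH(\{x^k\mid k\leq n,\ k\neq l\})$. Every admissible $K$ contains all essential indices.

\begin{defn}
For $0\leq c<\infty$, a \emph{$c$-regime} is a limit $d\to\infty$ with $n=n(d)\geq2$ and $(\log n)/d\to c$.
\begin{enumerate}
\item $\sH$ has \emph{threshold} $\theta_\sH\in[0,\infty]$ if, in every $c$-regime, $r_\sH/n$ tends in probability to $1$ when $c<\theta_\sH$ and to $0$ when $c>\theta_\sH$.
\item $\sH$ has \emph{size exponent} $\psi_\sH$ if, in every $c$-regime, $(\log r_\sH)/d\to\psi_\sH(c)$ in probability.
\end{enumerate}
\end{defn}

Logarithms are natural, and ``w.h.p.'' means with probability tending to $1$.

From here to the end of Section \ref{Sec-RST}, $L=[0,1]$ and $*$ is a continuous t-norm. Then $r_\sH\geq1$ almost surely. Since optimal coefficients $a_s$ and $v_s$ are given by residuation, the sets that we measure are Borel or co-analytic, and hence Lebesgue measurable.

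We recall the structure of $*$ \cite{Hajek,KMP}. The set $I$ of idempotents is closed. The closures $[\al,\be]$ of the maximal open intervals of $[0,1]\setminus I$ are the \emph{components} of $*$.
\begin{enumerate}[label={\rm(T\arabic*)}]
\item $a*(a\ra v)=a\wedge v$.
\item $a*b=a$ whenever $a\leq\ga\leq b$ for some $\ga\in I$. Hence $a\ra v=v$ whenever $v<\ga\leq a$ for some $\ga\in I$.
\item Each component has an increasing bijection $g\colon[\al,\be]\to[0,1]$ that carries $*$ to the {\L}ukasiewicz t-norm or to the product. For $\al\leq v<a\leq\be$, the value $g(a\ra v)$ is accordingly $1-g(a)+g(v)$ or $g(v)/g(a)$.
\end{enumerate}
Two consequences will be used repeatedly. First,
\begin{equation}\label{locate}
\ga\leq u=a\ra v<1\ \text{ and }\ \ga\in I\quad\implies\quad\ga\leq v\leq u\ \text{ and }\ v<a.
\end{equation}
Indeed, $v\leq u$ and $v<a$ are clear, and $a\wedge\ga=a*\ga\leq v$. Second, by (T3), in a component $[\al,\be]$,
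\begin{equation}\label{invol}
\al<v<u<\be\quad\implies\quad u\ra v<\be\ \text{ and }\ (u\ra v)\ra v=u.
\end{equation}

All our exponents come from one family of functions on $[0,1]$. For $0\leq\al\leq\be\leq1$, let
\[Z_{\al,\be}(u)=\begin{cases}-\log(u\vee\al)&\text{if}\ u<\be,\\0&\text{otherwise,}\end{cases}
\qquad w(\al,\be)=\int_0^1Z_{\al,\be}=\be-\al-\be\log\be,\]
with $0\log0=0$. For $\lam\geq0$ let
\[\Lam_{\al,\be}(\lam)=\log\int_0^1e^{\lam Z_{\al,\be}}=\log\Big(\al^{1-\lam}+\int_\al^\be u^{-\lam}\,du+1-\be\Big)\in[0,\infty],\]
where the term $\al^{1-\lam}$ is omitted if $\al=0$. Finally, let
\[\Psi_{\al,\be}(c)=\inf_{\lam\geq0}\big((1-\lam)c+\Lam_{\al,\be}(\lam)\big),\qquad
\Psi^+_{\al,\be}(c)=\inf_{0\leq\lam<1}\big((1-\lam)c+\Lam_{\al,\be}(\lam)\big).\]
Since $\Lam_{0,1}(\lam)$ equals $-\log(1-\lam)$ for $\lam<1$ and $\infty$ otherwise,
\begin{equation}\label{Psi01}
\Psi_{0,1}(c)=\Psi^+_{0,1}(c)=\begin{cases}c&\text{if}\ c\leq1,\\1+\log c&\text{if}\ c\geq1.\end{cases}
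\end{equation}
From $Z_{\al,\be}\leq Z_{0,1}$ and $e^y\leq1+y+y^2e^y/2$ for $y\geq0$, we get $\Lam_{\al,\be}(\lam)\leq\lam w(\al,\be)+8\lam^2$ for $\lam\leq1/2$. Therefore
\begin{equation}\label{gap}
\Psi_{\al,\be}(c)\leq\Psi^+_{\al,\be}(c)\leq c-\lam\big(c-w(\al,\be)\big)+8\lam^2\qquad(0\leq\lam\leq1/2).
\end{equation}

The first lemma produces essential indices.

\begin{lem}\label{lower}
Let $0\leq Z_1\leq Z_2\leq\cdots$ be measurable functions on $[0,1]$ whose limit $Z$ has the same distribution as $Z_{\al,\be}$, and let $A_1,A_2,\dots\subseteq[0,1]$ be non-empty open intervals. Suppose that for all $k,d,m$ and $j\leq d$, every $x\in[0,1]^d$ with $x_j\in A_k$ satisfies
\begin{equation}\label{hyp}
\Pr\big(x\in\sH(\{x^1,\dots,x^m\})\big)\leq m\exp\Big(-\sum_{i\neq j}Z_k(x_i)\Big).
\end{equation}
Then the following hold in every $c$-regime.
\begin{enumerate}
\item If $c<w(\al,\be)$, then $r_\sH/n\to1$ in probability.
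\item For each $\ep>0$, w.h.p.\ $\log r_\sH\geq(\Psi_{\al,\be}(c)-\ep)d$.
\item If the $A_k$ have a common endpoint $u_0$, and \eqref{hyp} holds with its right side multiplied by $|x_j-u_0|$, then {\rm(2)} holds with $\Psi^+_{\al,\be}$ in place of $\Psi_{\al,\be}$.
\end{enumerate}
\end{lem}

\begin{proof}
We suppress $\al$ and $\be$ in the notation.

(1) Choose $k$ and $\delta>0$ with $\int Z_k>c+\delta$. W.h.p.\ one of the first $\lfloor\sqrt d\rfloor$ coordinates of $x^n$ lies in $A_k$. By the law of large numbers, w.h.p.\ the sum of $Z_k$ over the later coordinates exceeds $(c+\delta)d$. By \eqref{hyp}, the index $n$ is then essential w.h.p. So $\E r_\sH/n\to1$ by symmetry, which suffices as $r_\sH\leq n$.

For (2) and (3) we prove a claim. Let $\Lam(\lam)<\infty$. Let $\eta=0$ or, in the situation of (3), let $\eta\geq0$. If $\Lam'(\lam)+\eta>c$, then w.h.p.
\begin{equation}\label{claim}
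\log r_\sH\geq(c-\eta-D-\ep)d,\qquad\text{where}\ D=\lam\Lam'(\lam)-\Lam(\lam).
\end{equation}
We may assume $c-\eta-D-\ep>0$. The probability density $q=e^{\lam Z-\Lam(\lam)}$ satisfies $\int Zq=\Lam'(\lam)$ and $\int q\log q=D$. Choose $k$ and $\delta>0$ with $\int Z_kq>c-\eta+\delta$. Let $G$ be the set of those $x$ with $x_1\in A_k$, with $|x_1-u_0|<e^{-\eta d}$ in case $\eta>0$, and with
\[\sum_{i\geq2}Z_k(x_i)\geq(c-\eta+\delta)d,\qquad\sum_{i\geq2}\log q(x_i)\leq(D+\ep/2)d.\]
The displayed conditions hold w.h.p.\ when the $x_i$ are independent with density $q$. Hence the Lebesgue measure $|G|$ is at least a constant times $e^{-(\eta+D+\ep/2)d}$, and $n|G|\to\infty$. The number of sample points in $G$ is binomial with mean $n|G|$. Conditionally on its position, such a point is inessential with probability at most $ne^{-(c+\delta)d}=o(1)$. The inequalities of Chebyshev and Markov give $r_\sH\geq n|G|/2$ w.h.p., which proves \eqref{claim}.

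(2) For $c<w$, use (1) and $\Psi(c)\leq c$. Let $z$ be the essential supremum of $Z$. If $w\leq c<z$, then $\Lam'$ increases continuously and strictly from $w$ to $z$ on the interval where $\Lam$ is finite. So $\Lam'(\lam_0)=c$ for some $\lam_0\geq0$. Letting $\lam\downarrow\lam_0$ in \eqref{claim}, with $\eta=0$, we obtain the exponent $(1-\lam_0)c+\Lam(\lam_0)\geq\Psi(c)$.

If $c\geq z$, then $\Psi(c)\leq0$ and there is nothing to prove. To see this, take $\lam=1$ if $Z=0$ almost everywhere. Otherwise $Z$ takes the value $z=-\log\al$ on a set of measure $\al$, so that $(1-\lam)c+\Lam(\lam)\leq(1-\lam)z+\Lam(\lam)\to0$ as $\lam\to\infty$.

(3) If $\Lam(1)=\infty$ or $c<\Lam'(1)$, then $c<w$ or $\lam_0<1$, and the preceding argument already gives $\Psi^+(c)$. Otherwise apply \eqref{claim} with $\lam=1$ and $\eta=c-\Lam'(1)+\ep$. The resulting exponent is $\Lam(1)-2\ep\geq\Psi^+(c)-2\ep$.
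\end{proof}

The second lemma produces small reducts. A finite family of preorders $\preceq_t$ on $[0,1]^d$ \emph{controls} $\sH$ if $x\in\sH(S)$ whenever, for each $t$, some $s\in S$ has $s\preceq_tx$. Let $N(\preceq)$ be the number of minimal equivalence classes of a preorder $\preceq$ on the sample. Keeping one point from each minimal class of each $\preceq_t$ shows that
\begin{equation}\label{control}
r_\sH\leq\sum_tN(\preceq_t).
\end{equation}
We write $s\prec x$ if $s\preceq x$ holds and $x\preceq s$ fails.

\begin{lem}\label{upper}
Let $\preceq$ be a Borel preorder on $[0,1]^d$ that is total on a set $B$, and let $j\leq d$. Suppose that, for some measurable functions $\rho,Z\geq0$, almost every $x\notin B$ satisfies
\[V(x):=|\{s\mid s\prec x\}|\geq\rho(x_j)\exp\Big(-\sum_{i\neq j}Z(x_i)\Big).\]
Then for $\lam\geq0$ and $n\geq2$,
\[\E N(\preceq)\leq1+C_\lam\,n^{1-\lam}\Big(\int_0^1e^{\lam Z}\Big)^{d-1}\int_0^1\rho^{-\lam}.\]
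Here $C_\lam$ depends only on $\lam$ and equals $1$ for $\lam\leq1$. The summand $1$ may be dropped if $B=\varnothing$.
\end{lem}

\begin{proof}
At most one minimal class meets $B$. A sample point located at $x$ is minimal with probability $(1-V)^{n-1}$, where $V=V(x)$. The quantity $(nV)^\lam(1-V)^{n-1}$ is at most $\sup_{y\geq0}y^\lam e^{-y/2}$. It is at most $1$ for $\lam=0$ and $\lam=1$, hence for all $\lam\leq1$. Now integrate $n(1-V)^{n-1}\leq C_\lam n^{1-\lam}V^{-\lam}$ over $x\notin B$.
\end{proof}

\section{Reducts of random $L$-contexts in formal concept analysis}\label{Sec-FCA}

For $j\leq d$, write $s\preceq_jx$ if some $a\in[0,1]$, called a \emph{witness}, satisfies
\[x\leq a\ra s\quad\text{and}\quad x_j=a\ra s_j.\]
This is a preorder because $a\ra(b\ra s)=(a*b)\ra s$, and $s\preceq_jx$ implies $s_j\leq x_j$. Finite meets in a chain are attained, and $(a\ra s)\wedge(b\ra s)=(a\vee b)\ra s$. So, for non-empty finite $S$,
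\begin{equation}\label{F-test}
x\in\sF(S)\iff\text{for each}\ j\ \text{there is}\ s\in S\ \text{with}\ s\preceq_jx.
\end{equation}

\begin{defn}\label{tame}
If $*$ has a product component of the form $[\al,1]$, put $\tau=\al$; otherwise put $\tau=1$. We call $*$ \emph{tame} if one of the following holds:
\begin{itemize}
\item $I$ has positive Lebesgue measure;
\item $I$ is finite, and for each $b\in(\tau,1)$ there is $\kappa>0$ with $b*u-\tau\geq\kappa(u-\tau)$ for all $u\in[\tau,1]$.
\end{itemize}
\end{defn}

The condition on $b$ is void if $\tau=1$. Every finite ordinal sum of affinely rescaled {\L}ukasiewicz, product and G\"odel t-norms is tame.

\begin{thm}\label{FCA}
Let $*$ be a continuous t-norm.
\begin{enumerate}
\item If $I$ has measure $p>0$, then $\E r_\sF\geq n(1-(1-p)^d)$ for all $n,d$. In particular, $\theta_\sF=\infty$ and $\psi_\sF(c)=c$.
\item In every $c$-regime with $c<\tau$ we have $r_\sF/n\to1$ in probability.
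\item If $*$ is tame and $I$ is finite, then $\theta_\sF=\tau$ and $\psi_\sF=\Psi^+_{1-\tau,1}$.
\end{enumerate}
\end{thm}

\begin{proof}
(1) If $x_j\in I\setminus\{1\}$ and $s\preceq_jx$, then $s_j=x_j$ by \eqref{locate}. So a sample point with an idempotent coordinate is almost surely essential.

(2) If $s\preceq_jx$ has a witness $a\geq b$, then $s\geq b*x$. Suppose that $b_k$ increases to $\tau$, and that $x_j\in A_k$ forces every witness to be at least $b_k$. Then \eqref{F-test} gives \eqref{hyp} with
\[Z_k(u)=-\log(1-b_k*u).\]
These functions increase to $-\log(1-(\tau\wedge u))=Z_{1-\tau,1}(1-u)$, and $w(1-\tau,1)=\tau$. We find $b_k$ and $A_k$ in each of the three possible cases.
\begin{itemize}
\item If $\tau<1$, take $b_k=\tau$ and $A_k=(\tau,1)$. By \eqref{locate}, $\tau\leq s_j\leq x_j$ and $a>\tau$. The restriction on $s_j$ contributes the extra factor $x_j-\tau$ in \eqref{hyp}.
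\item If $[\al,1]$ is a {\L}ukasiewicz component, take $b_k=g^{-1}(1-1/k)$ and $A_k=(\al,g^{-1}(1/k))$. By \eqref{locate} and (T3), $g(a)=1-g(x_j)+g(s_j)\geq1-1/k$.
\item If no component contains $1$, take idempotents $b_k<1$ increasing to $1$, and $A_k=(b_k,1)$. Then $a>b_k$ by \eqref{locate}.
\end{itemize}
Lemma \ref{lower}(1) gives the assertion.

(3) The lower bound $\Psi^+_{1-\tau,1}(c)$ for the size exponent follows from Lemma \ref{lower}(3) in the first case above, and from Lemma \ref{lower}(2) and \eqref{Psi01} in the other two.

For the upper bound, fix $b\in(\tau,1)$ if $\tau<1$, and let $b=1$ otherwise. Let $x_j$ be interior to a component $[\al,\be]$. For $\al<s_j<x_j$ put $a=x_j\ra s_j$. By \eqref{invol}, $a<\be$ and $a\ra s_j=x_j$. So $s\prec_jx$ as soon as $s_i\geq a*x_i$ for all $i\neq j$.

If $\be\leq\tau$, then $a\leq b$ for all these $s_j$, and we put $\rho(x_j)=x_j-\al$. Otherwise $[\al,\be]$ is the product component $[\tau,1]$. Then $a\leq b$ whenever $s_j\leq b*x_j$, and we put $\rho(x_j)=b*x_j-\tau$. Since $a\leq b$ implies $a*x_i\leq b\wedge x_i$, in both cases
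\[|\{s\mid s\prec_jx\}|\geq\rho(x_j)\prod_{i\neq j}\big(1-(b\wedge x_i)\big).\]
Tameness gives $\int\rho^{-\lam}<\infty$ for $\lam<1$. By \eqref{control}, \eqref{F-test} and Lemma \ref{upper},
\[\E r_\sF\leq C\,d\,n^{1-\lam}\exp\big(d\,\Lam_{1-b,1}(\lam)\big)\qquad(0\leq\lam<1),\]
with $C$ independent of $n$ and $d$. Apply Markov's inequality, let $b\downarrow\tau$ if $\tau<1$, and optimize over $\lam$. This proves $\psi_\sF=\Psi^+_{1-\tau,1}$. By \eqref{gap}, $\psi_\sF(c)<c$ for $c>\tau$, so that $r_\sF/n\to0$. Together with (2), this gives $\theta_\sF=\tau$.
\end{proof}

By (2), FCA can remove a fixed positive proportion of subexponentially many lines only if $\tau=0$, that is, if $*$ is isomorphic to the product. For the product itself we can describe the entire transition.

\begin{thm}\label{product}
For the product t-norm, $\E r_\sF\leq d(d+1)/2$ for all $n$ and $d$. As $d\to\infty$, with $n=n(d)\geq2$ arbitrary,
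\[\E r_\sF\sim n\big(1-e^{-d^2/(2n)}\big).\]
\end{thm}

\begin{proof}
For $x,s\in(0,1)^d$, we have $s\preceq_jx$ exactly when $s_j\leq x_j$ and $s_i/x_i\geq s_j/x_j$ for all $i$. Almost surely each $\preceq_j$ is a partial order on the sample. By \eqref{F-test}, the essential points are then those that are minimal for some $j$, and they generate all the others. Hence $\E r_\sF=n\Pr(W\geq1)$, where $W$ is the number of $j$ for which $x^n$ is $\preceq_j$-minimal.

For fixed $x$, the $d$ sets $\{s\mid s\preceq_jx\}$ overlap only in null sets. Substituting $s_j=tx_j$ shows that their measures are $x_jJ_j$, where
\[J_j=\int_0^1\prod_{i\neq j}(1-tx_i)\,dt.\]
Therefore
\begin{equation}\label{moments}
\E\binom Wk=\binom dk\int_{[0,1]^d}\Big(1-\sum_{j\leq k}x_jJ_j\Big)^{n-1}dx.
\end{equation}
Put $M_j=\sum_{i\neq j}x_i$. From $(1-t)^u\leq1-tu\leq e^{-tu}$ for $t,u\in(0,1)$ we get
\begin{equation}\label{J}
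\frac1d\leq\frac1{1+M_j}\leq J_j\leq\frac1{M_j}.
\end{equation}
As $J_1$ does not depend on $x_1$, \eqref{moments} gives $\E W=(d/n)\,\E\big[(1-(1-J_1)^n)/J_1\big]$. Thus
\[\big(1-(1-1/d)^n\big)\frac{d(d-1)}{2n}\leq\E W\leq\frac{d(d+1)}{2n},\]
and the first assertion follows. For the second, we may pass to a subsequence along which $n/d^2\to\ell\in[0,\infty]$.

If $\ell=\infty$, then \eqref{moments} and \eqref{J} give $\E\binom W2\leq\binom d2(d/(n-1))^2=o(d^2/n)$. By Bonferroni's inequalities, $\Pr(W\geq1)\sim\E W\sim d^2/(2n)$.

If $0<\ell<\infty$, fix $k$ and substitute $x_j=y_j/d$ for $j\leq k$ in \eqref{moments}. The integrand is at most $\exp(-(n-1)\sum y_j/d^2)$. For fixed $y$, we have $dJ_j\to2$ in probability by \eqref{J} and the law of large numbers. Dominated convergence yields
\[\E\binom Wk\to\frac1{k!}\int_{[0,\infty)^k}e^{-2\ell\sum y_j}\,dy=\frac{(2\ell)^{-k}}{k!}.\]
So $W$ is asymptotically Poisson with mean $1/(2\ell)$, and $\Pr(W\geq1)\to1-e^{-1/(2\ell)}$.

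If $\ell=0$, then $\Pr(W\geq1)\to1$ by the previous case, because this probability is non-increasing in $n$.
\end{proof}

\section{Reducts of random $L$-contexts in rough set theory}\label{Sec-RST}

No regularity assumption is needed in this section. For objects, the answer does not depend on the t-norm at all.

\begin{thm}\label{RST-O}
For every continuous t-norm, $\theta_\sO=1$ and
\[\psi_\sO(c)=\begin{cases}c&\text{if}\ c\leq1,\\1+\log c&\text{if}\ c\geq1.\end{cases}\]
Moreover, $\E r_\sO\leq d\,\big(e(\log n)/d\big)^d$ whenever $n\geq e^d$.
\end{thm}

\begin{proof}
If $x\in\sO(S)$ and $x_j>b$, there are $s\in S$ and $a$ with $a*s\leq x$ and $a*s_j=x_j$. Then $a>b$, so $s\leq b\ra x$. Thus \eqref{hyp} holds with $b_k=1-1/k$, $A_k=(b_k,1)$ and $Z_k(u)=-\log(b_k\ra u)$. Since $\bigwedge_k(b_k\ra u)=1\ra u=u$, the $Z_k$ increase to $Z_{0,1}$. Lemma \ref{lower} and \eqref{Psi01} give the lower bounds.

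Conversely, consider for each $j$ the partial order in which $s$ precedes $x$ if $s_j\geq x_j$ and $s_i\leq x_i$ for all $i\neq j$. In that case $(s_j\ra x_j)*s\leq x$, with equality at $j$ by (T1). So these $d$ orders control $\sO$. Lemma \ref{upper}, with $\rho(u)=1-u$ and $Z=Z_{0,1}$, gives
\[\E r_\sO\leq d\,n^{1-\lam}(1-\lam)^{-d}\qquad(0\leq\lam<1).\]
Taking $1-\lam=d/\log n$ yields the last assertion. The remaining upper bounds follow from it by Markov's inequality when $c>1$, and from $r_\sO\leq n$ when $c\leq1$.
\end{proof}

For properties, every part of the t-norm matters. A \emph{block} of $*$ is a component, or a degenerate interval $[\ga,\ga]$ with $\ga\in I$. For a block $[\al,\be]$, put
\[\Phi_{\al,\be}=\begin{cases}\Psi^+_{\al,\be}&\text{if}\ [\al,\be]\ \text{is a {\L}ukasiewicz component with}\ \be=1,\\\Psi_{\al,\be}&\text{otherwise.}\end{cases}\]

\begin{thm}\label{RST-P}
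For every continuous t-norm,
\[\theta_\sP=\sup_{[\al,\be]}\,(\be-\al-\be\log\be)\qquad\text{and}\qquad\psi_\sP(c)=\max\Big\{0,\ \sup_{[\al,\be]}\Phi_{\al,\be}(c)\Big\},\]
where both suprema are taken over all blocks.
\end{thm}

For $x_j>v$, say that $s$ \emph{matches} $x$ at $(v,j)$ if there is $v'$ with
\begin{equation}\label{match}
x\ra v\leq s\ra v'\quad\text{and}\quad x_j\ra v=s_j\ra v'.
\end{equation}
We have $(s\ra v')\wedge(s\ra v'')=s\ra(v'\wedge v'')$, and $x_j\ra v=1$ exactly when $x_j\leq v$. Hence
\begin{equation}\label{P-test}
x\in\sP(S)\iff\text{whenever}\ x_j>v,\ \text{some}\ s\in S\ \text{matches}\ x\ \text{at}\ (v,j).
\end{equation}
Unlike \eqref{F-test}, this is a continuum of conditions. The next lemma deals with a whole interval of values $v$ at once. Given idempotents $\al<\be$, which need not bound a component, call $\lam\geq0$ \emph{allowed} if $\lam<1$, or $\be<1$, or $[\al,\be]$ is a product component with $\al>0$.

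\begin{lem}\label{interval}
Let $\al<\be$ be idempotents, let $\lam$ be allowed, and let $\ep>0$. There are preorders $\trianglelefteq_1,\dots,\trianglelefteq_d$ on $[0,1]^d$ such that
\begin{enumerate}
\item if $s\trianglelefteq_jx$, then $s$ matches $x$ at $(v,j)$ for all $v\in[\al,\be)$ with $v<x_j$;
\item $\E N(\trianglelefteq_j)\leq1+Cn^{1-\lam}\exp\big((\Lam_{\al,\be}(\lam)+\ep)d\big)$, with $C$ independent of $n\geq2$ and $d$.
\end{enumerate}
\end{lem}

\begin{proof}
Assume first that $\lam<1$ or $\be<1$. Put $\bar u=(u\vee\al)\wedge\be$, and define
\[s\trianglelefteq_jx\iff\bar s_j\geq\bar x_j\ \text{ and }\ \bar s_i\leq\bar x_i\ \text{for all}\ i\neq j.\]
By (T2), $u\ra v=\bar u\ra v$ for all $u$ and all $v\in[\al,\be)$. Let $s$, $x$ and $v$ be as in (1), and put $a=\bar s_j\ra\bar x_j$ and $v'=a\ra v$. By (T1), $a*\bar s\leq\bar x$ with equality at $j$. So
\[x\ra v=\bar x\ra v\leq(a*\bar s)\ra v=\bar s\ra v',\]
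again with equality at $j$. Since $x_j\ra v<1$, we have $\al\leq v\leq v'<\bar s_j\leq\be$. Thus $\bar s\ra v'=s\ra v'$, and (1) follows.

For (2) we apply Lemma \ref{upper} with $Z=Z_{\al,\be}$. If $\be=1$, then $s$ strictly precedes $x$ whenever $s_j>\bar x_j$ and $s_i\leq\bar x_i$ for $i\neq j$. So we may take $\rho(u)=1-\bar u$, and $\int\rho^{-\lam}<\infty$ because $\lam<1$.

If $\be<1$, let $B=\{x\mid x_i\leq\al\ \text{for all}\ i\neq j\}$, on which $\trianglelefteq_j$ is total. For $x\notin B$ pick $l\neq j$ with $x_l>\al$. Then $s$ strictly precedes $x$ whenever $s_j\geq\be$, $s_l<\bar x_l$, and $s_i\leq\bar x_i$ for those $i\neq j,l$ with $x_i<\be$. So we may take the constant $\rho=\be(1-\be)$.

It remains to treat a product component $[\al,1]$ with $\al>0$. Put $\tilde u=g(u\vee\al)$. Let $s\trianglelefteq_jx$ mean that either $\tilde x_j=0$, or $\tilde x_j,\tilde s_j>0$ and $\tilde s_i/\tilde s_j\leq\tilde x_i/\tilde x_j$ for all $i$. This is a preorder. For (1), take $v'=g^{-1}(\tilde v\tilde s_j/\tilde x_j)$. If $s_i>v'$, then $\tilde x_i\geq\tilde s_i\tilde x_j/\tilde s_j>\tilde v$, and
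\[g(s_i\ra v')=\frac{\tilde v\,\tilde s_j}{\tilde x_j\tilde s_i}\geq\frac{\tilde v}{\tilde x_i}=g(x_i\ra v).\]
This applies to $i=j$, with equality. If $s_i\leq v'$, then $s_i\ra v'=1$. So \eqref{match} holds.

For (2), let $B$ consist of the $x$ with $x_j\leq\al$ and the $x$ with $x_i\leq\al$ for all $i\neq j$. Each of them is a greatest or a least element, so $\trianglelefteq_j$ is total on $B$. Fix $b\in(\al,1)$. Then $s$ strictly precedes $x\notin B$ whenever $s_j>b$ and $s_i\leq b*(x_i\vee\al)$ for $i\neq j$. Apply Lemma \ref{upper} with $\rho=1-b$ and $Z(u)=-\log(b*(u\vee\al))$. This function is bounded by $-\log\al$ and tends to $Z_{\al,1}$ as $b\uparrow1$, so (2) holds for $b$ close to $1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{RST-P}]
Fix a $c$-regime, and write $\sigma$ and $\psi$ for the asserted values of $\theta_\sP$ and $\psi_\sP(c)$.

\emph{Lower bounds.} Let $v<b<x_j$, and let $s$ match $x$ at $(v,j)$. Then $v'\leq s_j\ra v'=x_j\ra v\leq b\ra v$. So $x\ra v\leq s\ra(b\ra v)$, that is,
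\[s\leq b\ra((x\ra v)\ra v).\]
By \eqref{P-test}, the inequality \eqref{hyp} therefore holds for the interval $(b,1)$ and the function
\[Z^{v,b}(u)=-\log\big(b\ra((u\ra v)\ra v)\big).\]

Let $[\al,\be]$ be a component and $\al<v<b<\be$. By \eqref{invol} and (T2), $(u\ra v)\ra v$ equals $u\vee v$ for $u<\be$ and $1$ for $u\geq\be$. As $v\downarrow\al$ and $b\uparrow\be$, the value $b\ra(u\vee v)$ decreases to $\be\ra(u\vee\al)=u\vee\al$ for each $u<\be$. Thus $Z^{v,b}$ increases to $Z_{\al,\be}$, and Lemma \ref{lower}(1) and (2) apply to this block.

If $[\al,1]$ is a {\L}ukasiewicz component, we may take $v=\al$ throughout, because $(u\ra\al)\ra\al=u\vee\al$. By \eqref{locate} and (T3), the equation $x_j\ra\al=s_j\ra v'$ gives $g(s_j)=g(x_j)+g(v')$, so $s_j\geq x_j$. This contributes the extra factor $1-x_j$, and Lemma \ref{lower}(3) applies with $u_0=1$.

Now let $\ga\in I$ with $0<\ga<1$. If there is an idempotent $b\in(\ga,1)$, then $b\ra\ga=\ga$. Hence $Z^{\ga,b}\geq Z_{\ga,\ga}$, and Lemma \ref{lower} applies with $Z_k=Z_{\ga,\ga}$. If there is none, then $[\ga,1]$ is a component and $Z_{\ga,\ga}\leq Z_{\ga,1}$, so the block $[\ga,\ga]$ affects neither $\sigma$ nor $\psi$. Nor do the blocks $[0,0]$ and $[1,1]$, for which $w=0$ and $\Psi\leq0$.

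Consequently $r_\sP/n\to1$ if $c<\sigma$, and w.h.p.\ $\log r_\sP\geq(\psi-\ep)d$ for each $\ep>0$.

\emph{Upper bounds.} Fix $\ep>0$. Call a pair of idempotents $\al<\be$ \emph{good} if some allowed $\lam$ satisfies
\begin{equation}\label{good}
(1-\lam)c+\Lam_{\al,\be}(\lam)<\psi+\ep.
\end{equation}
The endpoints of a component form a good pair by the definition of $\psi$. (If the component is $[0,1]$, then \eqref{good} itself forces $\lam<1$.)

We claim that all sufficiently close pairs are good. For $\ga\in I$, choose $\lam$ satisfying \eqref{good} with $\al=\be=\ga$. If $\ga\in\{0,1\}$ we can choose $\lam<1$, as $\Lam_{\ga,\ga}=0$ and $\psi\geq0$. For this $\lam$, the explicit formula for $\Lam_{\al,\be}(\lam)$ is continuous at $(\al,\be)=(\ga,\ga)$. So all pairs in some neighbourhood of $\ga$ are good, where we take the neighbourhood to exclude $1$ if $\ga<1$. Since $I$ is compact, there is $\delta>0$ such that every pair with $\be-\al\leq\delta$ is good.

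Start from $\ga_0=0$. If $\ga_k<1$, let $\ga_{k+1}$ be the largest idempotent in $(\ga_k,\ga_k+\delta]$ if there is one, and otherwise the least idempotent above $\ga_k$. Two consecutive steps advance by more than $\delta$. So we obtain a finite chain $0=\ga_0<\dots<\ga_m=1$, independent of $n$ and $d$, in which consecutive terms form good pairs.

By \eqref{P-test}, the $md$ preorders that Lemma \ref{interval} provides for these pairs control $\sP$. So \eqref{control} gives $\E r_\sP\leq e^{(\psi+3\ep)d}$ for large $d$, and Markov's inequality completes the proof that $\psi_\sP(c)=\psi$. Finally, if $c>\sigma$, then \eqref{gap}, with one small $\lam$ for all blocks, shows that $\psi<c$. Hence $r_\sP/n\to0$.
\end{proof}

\section{Reducts of random $L$-contexts: Formal concept analysis vs.\ rough set theory}\label{Sec-vs}

Before comparing the two theories, we compute their thresholds over a finite residuated lattice $L$, which need not be a chain. Attach to $\sH$ a set $T$ of maps $L\to L$ and an order $\sqsubseteq$ on $L$:
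\[\sF\colon\ (\{a\ra-\}_{a\in L},\leq),\qquad\sO\colon\ (\{a*-\}_{a\in L},\geq),\qquad\sP\colon\ (\{-\ra a\}_{a\in L},\leq).\]
In each case, $x\in\sH(S)$ exactly when every $f(x)$ with $f\in T$ is the $\sqsubseteq$-meet of a set of vectors $f'(s)$ with $f'\in T$ and $s\in S$. For $\sP$ this restates the definition. For $\sF$ and $\sO$ it holds because $T$ contains the identity, is closed under composition, and consists of maps that preserve $\sqsubseteq$-meets.

\begin{thm}\label{finite}
Let $L$ be finite, and let the entries have a distribution $\pi$ with $\pi(u)>0$ for all $u\in L$. For $f,f'\in T$ put
\[h(f,f')=-\sum_{u\in L}\pi(u)\log\pi\{v\mid f(u)\sqsubseteq f'(v)\}\in[0,\infty].\]
Then $\theta_\sH$ is the least $t\geq0$ with the following property: for all $f\in T$ and $u\in L$, the element $f(u)$ is the $\sqsubseteq$-meet of a set of elements $f'(v)$ with $h(f,f')\leq t$.
\end{thm}

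\begin{proof}
The property holds for $t=\max_fh(f,f)<\infty$, and $h$ takes finitely many values. So there is a least such $t$; call it $t_0$. Call $x$ \emph{typical} if each $u\in L$ occurs in $x$ with relative frequency within $d^{-1/3}$ of $\pi(u)$. A random vector is typical w.h.p. For typical $x$ and random $s$,
\[\Pr\big(f(x)\sqsubseteq f'(s)\big)=e^{-(h(f,f')+o(1))d},\]
where the probability is $0$ for large $d$ if $h(f,f')=\infty$. The same estimate holds if we also require $s_j=v$, for given $j$ and $v$ with $f(x_j)\sqsubseteq f'(v)$.

Let $c<t_0$. Choose $f$ and $u$ violating the property for $t=c$. W.h.p.\ $x^n$ has a coordinate equal to $u$, and $f(x^n)\sqsubseteq f'(x^l)$ with $l<n$ occurs only when $h(f,f')\leq c$. That coordinate shows that $f(x^n)$ is not a meet of vectors $f'(x^l)$ with $l<n$. So $n$ is essential w.h.p., and $\E r_\sH/n\to1$.

Let $c>c'>t_0$ and $m=\lceil e^{c'd}\rceil$. For typical $x$, write each $f(x_j)$ as a meet of elements $f'(v)$ with $h(f,f')\leq t_0$. For each of the $O(d)$ resulting quadruples $(f,j,f',v)$, the event that $f(x)\sqsubseteq f'(s)$ and $s_j=v$ has probability at least $e^{-(t_0+o(1))d}$. W.h.p.\ each of these events is realized by some $s$ among $x^1,\dots,x^m$, and then $x\in\sH(\{x^1,\dots,x^m\})$. Keeping the first $m$ points and all points that they do not generate gives $\E r_\sH\leq m+o(n)=o(n)$.
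\end{proof}

We can now show that the law of double negation is detected by the thresholds.

\begin{thm}\label{main}
Let $L$ be a finite residuated chain, or $[0,1]$ with a tame continuous t-norm, and let the entries be uniformly distributed. Then $\theta_\sP\leq\theta_\sO$, and the following statements are equivalent:
\begin{enumerate}[label={\rm(\roman*)}]
\item $L$ satisfies the law of double negation.
\item FCA and RST have the same threshold for objects and the same threshold for properties; that is, $\theta_\sF=\theta_\sO=\theta_\sP$.
\end{enumerate}
\end{thm}

\begin{proof}
Let $L=[0,1]$. Then (i) holds exactly when $[0,1]$ is a {\L}ukasiewicz component \cite{Hajek}. The function $w(\al,\be)$ decreases in $\al$ and increases in $\be$, so $\theta_\sP\leq w(0,1)=1=\theta_\sO$. If there is an idempotent $\ga\in(0,1)$, then every block lies in $[0,\ga]$ or in $[\ga,1]$, and
\[\theta_\sP\leq\max\{\ga-\ga\log\ga,\ 1-\ga\}<1.\]
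In this case both (i) and (ii) fail. Otherwise $[0,1]$ is a component and $\theta_\sP=1$. By Theorem \ref{FCA}(3), $\theta_\sF$ is then $1$ in the {\L}ukasiewicz case and $0$ in the product case.

Now let $L$ be a finite chain, and put $h_0=-\sum_u\pi(u)\log\pi\{v\mid v\leq u\}$. For $\sO$, monotonicity gives $h(f,f)\leq h_0$, with equality for the identity. Moreover, $1$ is a join of elements $a*v$ only if some $a$ equals $1$. So $\theta_\sO=h_0$ by Theorem \ref{finite}.

For $\sP$ and $f=-\ra a$, we have $f(u)\leq f(v)$ exactly when $v\leq(u\ra a)\ra a$. Since $u\leq(u\ra a)\ra a$, it follows that $h(f,f)\leq h_0$. Equality requires $(u\ra a)\ra a=u$ for all $u$; the case $u=0$ then gives $a=0$, so that (i) holds. Hence $\theta_\sP\leq\max_fh(f,f)\leq\theta_\sO$, and the last inequality is strict if (i) fails.

If (i) holds, then $a\ra s=\neg(a*\neg s)$ and $s\ra v=\neg(\neg v*s)$. These identities give $\sF(S)=\neg\sO(\neg S)$ and $\sP(S)=\sO(S)$. As the bijection $\neg$ preserves the uniform distribution, (ii) follows.
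\end{proof}

\section{Examples}\label{Sec-Ex}

\begin{exmp}
For the G\"odel t-norm every element is idempotent. So $r_\sF=n$ almost surely, whereas $\theta_\sO=1$ and $\theta_\sP=\max_\ga(-\ga\log\ga)=1/e$. Taking $\lam=1$ in Theorem \ref{RST-P} gives $\psi_\sP(c)\leq\log2$ for every $c$.

For the product t-norm the comparison is reversed. Both RST thresholds equal $1$, and beyond them RST keeps $(ec)^{(1+o(1))d}$ lines. FCA keeps on average about $d^2/2$ lines as soon as $n/d^2\to\infty$. With $50$ properties, for instance, it keeps on average at most $1275$ objects, however many there are.

For the {\L}ukasiewicz t-norm, all three size exponents are given by \eqref{Psi01}. This completes the table in Example \ref{intro}.
\end{exmp}

\begin{exmp}
Let $0<\tau<1$, and let $*$ be the ordinal sum of the {\L}ukasiewicz t-norm on $[0,\tau]$ and the product on $[\tau,1]$. Then
\[\theta_\sF=\tau,\qquad\theta_\sO=1,\qquad\theta_\sP=\max\{\tau-\tau\log\tau,\ 1-\tau\}.\]
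So the FCA thresholds of tame t-norms fill $[0,1]\cup\{\infty\}$. For large $c$, the size exponent $\psi_\sF(c)$ is constant and equal to $\Lam_{1-\tau,1}(1)=\log(1-\log(1-\tau))$, while $\psi_\sO(c)$ is unbounded.
\end{exmp}

\begin{exmp}
Let $L$ be a chain with $k$ elements and the uniform distribution. For the {\L}ukasiewicz structure, all three thresholds equal $h_0=\log k-(\log k!)/k$.

For the G\"odel structure we still have $\theta_\sF=\theta_\sO=h_0$, because $a\ra v$ is the coatom only if $a=1$. For $\sP$, a value $a<1$ is taken only by the map $-\ra a$, so Theorem \ref{finite} gives $\theta_\sP=\max_{0<i<k}(i/k)\log(k/i)$. For the five-element chain used in \cite[Example 7.4]{CLST}, $h_0\approx0.652$ and this maximum is about $0.367$.
\end{exmp}

\begin{exmp}
Tameness cannot be omitted from Theorem \ref{FCA}(3) or Theorem \ref{main}. Put $u_1=1$ and $u_{k+1}=\exp(-u_k^{-2})$. Let $g$ be an increasing bijection of $[0,1]$ with $g(u_k)=1/k$, and let $a*b=g^{-1}(g(a)g(b))$. Then $\tau=0$, the law of double negation fails, and $g(\exp(-u^{-2}))/g(u)\to1$ as $u\to0$.

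In a $c$-regime, w.h.p.\ no entry of the sample is below $\exp(-d^{4/3})$, and $x^n_j\leq d^{-2/3}$ for some $j\leq d^{3/4}$. Any witness $a$ for $x^l\preceq_jx^n$ then has $g(a)=g(x^l_j)/g(x^n_j)\geq1-o(1)$. So for each fixed $b<1$ and large $d$, this relation forces $x^l\geq b*x^n$. As in Lemma \ref{lower}(1), it follows that $r_\sF/n\to1$ for $c<1$. The upper bound in the proof of Theorem \ref{FCA}(3) remains valid with $b=1$ and $\rho(u)=u$, and gives $r_\sF/n\to0$ for $c>1$. Hence $\theta_\sF=\theta_\sO=\theta_\sP=1$.
\end{exmp}

\section{Conclusions and future work}

On contexts with independent uniform entries in $[0,1]$, the two theories respond very differently to the choice of a continuous t-norm. In RST, reduction always sets in at an exponential size: $\theta_\sO=1$, and $\theta_\sP\in[1/e,1]$ because some block contains $1/e$. In FCA it may set in at a quadratic size, at any exponential rate up to $1$, or never. Several questions remain open.
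\begin{itemize}
\item We have not determined the FCA threshold of a general t-norm that is not tame, nor the size exponents over finite residuated lattices.
\item For t-norms that are only left-continuous, (T1) fails and the upper bounds need a different argument.
\item Independent entries are a null model, and real contexts can behave very differently from random ones \cite{BH}. It would be useful to know which kinds of dependence make the RST thresholds subexponential.
\end{itemize}

\end{document}
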